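# The Exact Recovery Threshold of Tensor Low-Rank Representation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tensor low-rank representation (TLRR) uses a dictionary to separate a mixture of tensor subspaces from sparse corruptions. We determine exactly when it succeeds, for tensors with long tubes whose Fourier slices are drawn independently from an arbitrary law invariant under phase and conjugation. The slices may be small, coherent and unevenly clustered. For every such law and every regularization constant there is a sharp threshold for the corruption rate, characterized by two matrix inequalities on a single slice. In general it differs from the statistical dimension formula of convex demixing. The characterization yields a necessary and sufficient incoherence condition, and a closed formula for the best threshold that a dictionary of given span can achieve on mixture data. For corruptions of small constant amplitude, a dictionary computed from the corrupted tensor recovers the data exactly at rates where robust tensor PCA fails.

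**Index Terms**—Tensor low-rank representation, robust tensor PCA, phase transition, incoherence

## 1 Introduction

We observe a tensor $\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3}$. The lateral slices of $\mathcal L_0$ are samples from several tensor subspaces, and $\mathcal E_0$ is sparse. To recover and cluster the samples, Zhou, Lu, Feng, Lin and Yan [1] proposed the TLRR program

$$\min_{\mathcal Z,\mathcal E}\ \|\mathcal Z\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad\mathcal X=\mathcal A*\mathcal Z+\mathcal E.\tag{1}$$

The identity dictionary gives robust tensor PCA (R-TPCA) [2].

The central thesis of [1] is that mixture structure makes the data coherent, that coherence hurts R-TPCA, and that a dictionary repairs the damage. Its support consists of empirical phase diagrams and a comparison of sufficient conditions. Such conditions cannot show that either method fails. They also require the rank to be at most of order $\min(n_1,n_2)/\log n_3$, so they are empty for long tubes.

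We solve this problem when $n_1,n_2$ are fixed and $n_3\to\infty$. Our contributions are as follows.

1. We find the exact threshold of (1) for a general joint law of data and dictionary (Theorem 1).
2. We characterize the laws for which some constant fraction of errors can be corrected (Theorem 2).
3. We quantify the thesis of [1]. Let cluster $i$ have $m_i$ samples and dimension $r_i$, let $r=\sum r_i$, and let the dictionary have rank $p$. For rotation-invariant mixtures, the best achievable corruption rate $\rho$ solves
$$\psi(\rho)+\frac r{n_1}+\frac{p-r}{n_1}\max_i\frac{r_i}{m_i}=1,$$
where $\psi$ is the Donoho–Tanner function (Theorem 3). For balanced mixtures we also find the threshold of R-TPCA explicitly (Theorem 4).
4. For corruptions of small constant amplitude, we approach the best full-rank threshold with a dictionary computed from $\mathcal X$ (Theorem 5).

## 2 Related Work

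Recovery guarantees for robust PCA [3] were extended to tensors in [2], and nonconvex methods are analyzed in [6]. Low-rank representation is developed in [4]. The idea that a dictionary compensates for coherence is due to Liu and Li [5]. These guarantees are sufficient conditions.

McCoy and Tropp [8] and Amelunxen et al. [9] located the transition of convex demixing when one component is rotated by a Haar matrix. It occurs when two statistical dimensions add up to the ambient dimension. For basis pursuit, Donoho and Tanner [7] observed the Gaussian threshold with Fourier measurements, and a recent preprint [10] proves it. Our problem lies outside this universality class. The Fourier transform in (1) never mixes different tubes, so the threshold depends on how the data are distributed among rows and samples.

Several of our tools are borrowed. Lemma 1 adapts the tensor network method of Wang, Zhong and Fan [11] (see also [12], [13]) and the conditioning technique used in [15]. Our limit space is related to the tree-indexed Gaussian space of Jones and Pesenti [14]. Lemma 3 uses Maurey's sampling method, as in [16]. The resampling in Lemma 5 was suggested by the perturbation argument of [17].

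## 3 Notations and Preliminaries

### 3.1 Notations

Put $N=n_3$ and $D=n_1n_2$. We identify $n_1\times n_2$ matrices with $D$-vectors, with Frobenius norm $|\cdot|$ and inner product $\langle x,y\rangle=\operatorname{Re}x^*y$. For a closed convex set $C$, $\sigma_C$ is its support function and $\Pi_C$ is the projection onto it. We write $\operatorname{Cov}x=\mathbb E\,xx^*$. Complex Gaussians are circular. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Constants never depend on $N$.

A real tensor $\mathcal H$ has frontal slices $H_t$ and Fourier slices $\bar H_\omega$, and $\hat H_\omega=\bar H_\omega/\sqrt N$. The t-product multiplies the slices $\bar H_\omega$, and $\|\mathcal H\|_*=N^{-1}\sum_\omega\|\bar H_\omega\|_*$. We call the frequencies $0<\omega<N/2$ *positive*, and $\omega\in\{0,N/2\}$ *real*.

Program (1) *succeeds* if $(\mathcal A^\dagger*\mathcal L_0,\mathcal E_0)$ is its unique minimizer. It *fails* if no minimizer has $\mathcal E=\mathcal E_0$.

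### 3.2 Data Model

- **(M1)** The signs of the entries of $\mathcal E_0$ are independent. Each is $\pm1$ with probability $\rho/2$ each and $0$ otherwise, where $0<\rho<1$. The magnitudes are arbitrary.
- **(M2)** For every $\omega$, the columns of $\hat L_\omega$ lie in the range of $\bar A_\omega$, and $\|\bar A_\omega^\dagger\|\le\kappa$ for a constant $\kappa$.
- **(M3)** At positive frequencies, the pairs $(\hat L_\omega,\bar A_\omega)$ are independent copies of a pair $\zeta=(L,A)$ with $L\ne0$, independent of the signs. The law of $\zeta$ does not depend on $N$. It is invariant under $(L,A)\mapsto(\mathrm iL,A)$ and under entrywise conjugation.

The two maps in (M3) generate a dihedral group $\Gamma$. Any law acquires this symmetry if a random element of $\Gamma$ is applied to each slice, which changes no rank or leverage score. Up to an irrelevant scaling, the synthetic clean data of [1, Sec. 9.2.1] satisfy (M3).

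### 3.3 Subdifferentials

Let $\xi$ be the sign pattern of one frontal slice, and let $K=K(\xi)\subset[-1,1]^D$ be the subdifferential of $\|\cdot\|_1$ at $\xi$.

Let $P$ project onto the range of $A$, and let $P_U,P_V$ project onto the column and row spaces of $L$. Define subspaces $T\subset S\subset\mathbb C^D$ by

$$\Pi_SY=PY,\qquad\Pi_TY=P_UY+(P-P_U)YP_V.$$

The subdifferential at $L$ of $Y\mapsto\|A^\dagger Y\|_*$ on $S$ is

$$B=\{Y\in S:A^*Y\in\partial\|\cdot\|_*(A^\dagger L)\}.$$

It lies in the ball of radius $\kappa\sqrt{n_2}$. Let $b^\circ$ be $(A^\dagger)^*$ times the polar factor of $A^\dagger L$. The usual formula for the nuclear norm subdifferential gives

$$B=b^\circ+\{Y\in S\cap T^\perp:\|A^*Y\|\le1\}.\tag{2}$$

For $\tau\ge0$, put $B_\tau=\tau B+S^\perp$.

Given a feasible $\mathcal E$, the unique best $\mathcal Z$ is $\mathcal A^\dagger*(\mathcal X-\mathcal E)$, by [4, Thm. 4.1] on each slice. Set $\tau=1/(\lambda\sqrt N)$. A perturbation $\mathcal E_0+s\mathcal H$ is feasible if and only if $\hat H_\omega\in S_\omega$ for all $\omega$. The derivative at $s=0^+$ of the objective divided by $\lambda$ is then

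$$\mathsf D(\mathcal H)=\sum_t\sigma_{K_t}(H_t)+\tau\sum_\omega\sigma_{B_\omega}(-\hat H_\omega).\tag{3}$$

By convexity, (1) succeeds if $\mathsf D>0$ on all nonzero feasible directions, and fails if $\mathsf D<0$ on one of them.

## 4 The Threshold for Exact Data Recovery

### 4.1 Matched Pairs

A function is *equivariant* if it commutes with the simultaneous action of the relevant group on all its arguments. The group is $\{\pm1\}$ for $\xi$ and real Gaussians, and $\Gamma$ for $\zeta$ and complex Gaussians.

Let $g$ and $z$ be standard real and complex Gaussian vectors of any finite dimension, independent of $\xi$ and $\zeta$. For a square-integrable equivariant $y=y(\xi,g)$, define

$$G(y)=(\mathbb E\,yg^*)(\mathbb E\,yg^*)^*,\qquad R(y)=\operatorname{Cov}y-G(y).$$

These are the covariances of the linear part $(\mathbb E\,yg^*)g$ and of the remainder. Define $G(b)$ and $R(b)$ in the same way for $b=b(\zeta,z)$. By equivariance, all four are real $D\times D$ matrices.

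**Definition 1.** A *matched pair* consists of such functions with $y\in K$ and $b\in B_\tau$ almost surely, and

$$R(y)\preceq G(b),\qquad R(b)\preceq G(y).\tag{4}$$

It is *strict* if both inequalities hold with $\prec$. Let $\rho^*(\tau)$ be the supremum of the rates at which a matched pair exists, with $\sup\emptyset=0$.

Strict inequalities persist under small $L^2$ perturbations of $y$ and $b$. The meaning of (4) is that the Fourier transform turns the remainder in each domain into the Gaussian part in the other.

### 4.2 Sharp Recovery Guarantee

**Theorem 1.** *Assume (M1)–(M3), fix $\tau>0$, and let $\lambda=1/(\tau\sqrt{n_3})$.*

*(a) If $\rho<\rho^*(\tau)$, then (1) succeeds w.h.p.*

*(b) If $\rho>\rho^*(\tau)$, then (1) fails w.h.p.*

*(c) If there is no matched pair at rate $\rho$ for any $\tau\ge0$, then w.h.p. (1) fails for all $\lambda>0$ simultaneously.*

Thus a problem that couples all $n_3$ slices across two domains is decided by one slice. All proofs are in the supplementary material.

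### 4.3 The Exact Incoherence Condition

**Theorem 2.** *Assume (M1)–(M3). If no fixed nonzero real matrix belongs to $T$ almost surely, then $\rho^*(\tau)>0$ for some $\tau>0$. Otherwise, for every $\rho>0$, w.h.p. (1) fails for all $\lambda$.*

Every Fourier slice may therefore be maximally coherent, provided that the slices do not share a tangent direction.

### 4.4 The Value of a Dictionary

For a scalar standard Gaussian $g$, put

$$\psi(\rho)=\min_{s\ge0}\big\{\rho(1+s^2)+(1-\rho)\mathbb E(|g|-s)_+^2\big\}.\tag{5}$$

This function increases continuously from $0$ to $1$.

In the *mixture model*, $L=[L_1,\dots,L_k]$, where $L_i$ has $m_i$ columns and rank $r_i\ge1$. Moreover $\operatorname{rank}L=r=\sum r_i$ and $\operatorname{rank}P=p$. The law of $(L,P)$ is invariant under $(L,P)\mapsto(WLW',WPW^*)$ for all unitary $W$ and all unitary $W'$ that are block-diagonal along the clusters. The Gaussian factor model of [1] is an example, with $p-r$ Gaussian atoms added to its span. The mixture is *balanced* if its clusters are exchangeable.

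**Theorem 3.** *In the mixture model, let*

$$\theta=\frac r{n_1}+\frac{p-r}{n_1}\max_i\frac{r_i}{m_i}.$$

*If $\psi(\rho)+\theta>1$, then for every dictionary with range projection $P$ obeying (M2)–(M3), w.h.p. (1) fails for all $\lambda$. If $\psi(\rho)+\theta<1$, then (1) succeeds w.h.p. with $A=P_U+\varepsilon(P-P_U)$, for suitable constants $\varepsilon,\tau>0$.*

The number $\max_i r_i/m_i$ is the largest mean leverage score of a sample. Up to normalization it is the parameter $\mu_1$ of [1]. Its exact cost is proportional to the excess rank $p-r$ of the dictionary, and vanishes when $p=r$.

**Theorem 4.** *Let the mixture be balanced and let $AA^*=P$. Put*

$$\delta=\frac1{n_1n_2}\min_{t\ge0}\Big\{r(p+n_2-r)+rt^2+\mathbb E\sum_j(s_j-t)_+^2\Big\},$$

*where the $s_j$ are the singular values of a standard complex Gaussian $(p-r)\times(n_2-r)$ matrix. If $\psi(\rho)+\delta<1$, then (1) succeeds w.h.p. for some $\tau>0$. If $\psi(\rho)+\delta>1$, then w.h.p. it fails for all $\lambda$.*

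R-TPCA is the case $p=n_1$. For balanced mixtures with $r<\min(n_1,n_2)$, it has $\theta<\delta<1$. So it corrects a constant fraction of errors at every deficient rank, but strictly fewer than the best full-rank dictionary.

The number $\delta$ is the usual expression for a normalized statistical dimension, and it ignores cluster sizes. Without balance it can give the wrong answer. Take $r_1=m_1-1$, fix $r$, and let $n_1,n_2$ be large. Then $\delta$ is near zero and predicts success for $\rho$ near one. By Theorem 3, R-TPCA fails once $\psi(\rho)>1/m_1$.

**Example 1.** For $2\times2\times n_3$ tensors of tubal rank one, the thresholds are about $1.9\%$ for R-TPCA, $6.7\%$ for the best full-rank dictionary, and $19.3\%$ for a dictionary with the exact span.

## 5 Dictionary Construction

The dictionary in Theorem 3 uses the unknown subspace. Instead, let $P'_\omega$ project onto the left singular vectors of $\hat X_\omega$ with singular value above $1/2$, and set

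$$\bar A_\omega=P'_\omega+\varepsilon(I-P'_\omega).\tag{6}$$

**Theorem 5.** *Consider the mixture model with the nonzero singular values of $L$ in a fixed interval $[1,\kappa']$. Suppose that*

$$\psi(\rho)<\Big(1-\frac r{n_1}\Big)\Big(1-\max_i\frac{r_i}{m_i}\Big).$$

*There are constants $\varepsilon,\tau,a>0$ with the following property. If the entries of $\mathcal E_0$ are i.i.d., symmetric, independent of $\mathcal L_0$, nonzero with probability $\rho$ and bounded by $a$, then (1) with dictionary (6) succeeds w.h.p.*

This is the whole success range of Theorem 3 for $p=n_1$. It includes rates at which R-TPCA fails for every $\lambda$, however small the errors are. The entries of $\mathcal L_0$ have constant mean square here, so $a$ is a constant fraction of the signal level.

Recovery also gives the clusters. The positive Fourier slices of $\mathcal L_0^\dagger*\mathcal L_0$ are copies of $P_V$. This matrix is block-diagonal and, since $r_i<m_i$, almost surely has no zero entry inside a block.

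## 6 Conclusion

For long tubes, exact recovery by TLRR is decided by the inequalities (4). They determine the effects of coherence, cluster sizes and the dictionary. Our results are asymptotic and require independent Fourier slices and random error signs. Removing the amplitude bound from Theorem 5 remains open.

## Supplementary Material

In Sections A–C, a *model* consists of random vectors $\xi\not\equiv0$ and $\zeta$, called seeds, and nonempty closed convex sets $K(\xi)\subset\mathbb R^D$ and $C(\zeta)\subset\mathbb C^D$. The laws of the seeds are invariant under $\{\pm1\}$ and $\Gamma$ respectively, and the sets are equivariant. We assume that $K$ and $\operatorname{dist}(0,C)$ are uniformly bounded. The model is *bounded* if $C$ is uniformly bounded too. Matched pairs are defined with $C$ in place of $B_\tau$.

### A. A Gaussian Limit of the Fourier Transform

Let $(g_n)$ and $(z_n)$ be i.i.d. standard real and complex Gaussians, independent of the seeds. Let $\mathbb H$ be the Hilbert space of real equivariant $L^2$ functions of $(\xi,(g_n))$. Let $\mathbb H'$ be the real Hilbert space of complex equivariant $L^2$ functions of $(\zeta,(z_n))$. A *polynomial* means a polynomial in finitely many real Gaussian coordinates whose coefficients are bounded measurable functions of the seed. Equivariant polynomials are dense in both spaces.

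Choose polynomials $f_n(\xi,g_1,\dots,g_{n-1})$ and $f'_n(\zeta,z_1,\dots,z_n)$ so that $\{g_n,f_n\}$ and $\{z_n,f'_n\}$ are orthonormal bases. To do this, apply Gram–Schmidt to a total sequence of polynomials in the orthogonal complement of the Gaussians. If the next polynomial uses a variable that is not yet allowed, first insert any allowed unit polynomial orthogonal to the Gaussians and the previous choices. One exists because $\xi\not\equiv0$ and because one Gaussian variable already provides infinitely many dimensions.

Define a unitary map $\mathbb F:\mathbb H\to\mathbb H'$ by

$$\mathbb Ff_n=z_n,\qquad\mathbb Fg_n=f'_n.$$

It acts entrywise on $\mathbb H^D$. It preserves covariance matrices, since these are real by equivariance.

For finite $N$, let $Q$ be the real orthogonal matrix sending $x$ to the real and imaginary parts of $\sqrt2\hat x_\omega$ at positive frequencies, followed by the coefficients at real frequencies. For odd $N$, replace $Q$ by $Q\oplus1$. The last two coordinates form an extra block. Give this block and any extra time index independent dummy seeds. Regard each block as a complex number, put $F=Q/\sqrt2$, and define coordinatewise

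$$\mathbf z_n=Ff_n(\boldsymbol\xi,\mathbf g_1,\dots,\mathbf g_{n-1}),\qquad\mathbf g_n=F^{-1}f'_n(\boldsymbol\zeta,\mathbf z_1,\dots,\mathbf z_n).\tag{7}$$

**Lemma 1.** *Let $\Theta$ be an invariant function of a seed and finitely many Gaussian variables on the same side. Suppose that it is locally Lipschitz and of polynomial growth in those variables, uniformly in the seed. Then its average over the coordinates of (7) converges in probability to $\mathbb E\Theta$.*

*Proof.* First let $\Theta$ be a polynomial. Call an orthogonal matrix *flat* if all but a bounded number of its entries are at most $N^{-1/2}\log N$ in modulus.

*Step 1: the limit is the same for all flat matrices.* Expand (7). The sum of $\Theta$ over coordinates becomes a finite sum of contractions over trees. Vertices are labeled alternately by times and blocks. Each vertex carries a bounded equivariant tensor depending on the seed at its label, each edge carries a $2\times1$ block of $Q$, and labels are summed freely.

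Take expectations with the moment–cumulant formula. A joint cumulant vanishes unless its vertices have the same side and label, and then it is a fixed invariant tensor. Merging these vertices gives finitely many connected bipartite multigraphs with invariant vertex tensors. We claim that each has value $cN+o(N)$, with $c$ independent of $Q$. Use induction on the number of edges, the case of no edges being clear.

- A vertex of odd degree has zero tensor, because both groups contain $-I$.
- A vertex of degree two carries a multiple of the identity. By orthogonality of $Q$, summing over its label identifies its neighbors and contracts two of their indices. The result is a connected multigraph with invariant tensors and two fewer edges.
- Suppose all degrees are at least four. Only boundedly many labels meet a large entry of $Q$. If $v$ vertices have other labels, at least $2v$ edges touch them. These labelings contribute $O(N^v(N^{-1/2}\log N)^{2v})=o(N)$.

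This proves the claim. In the second moment, partitions that do not join the two trees give exactly the square of the mean. The others give connected multigraphs and contribute $O(N)$. Hence the average converges in probability to a constant independent of $Q$.

*Step 2: identification.* A Haar matrix is flat w.h.p., so we may take $Q$ to be Haar. We show by induction along (7) that all polynomial averages have their Gaussian limits.

By the induction hypothesis and orthonormality, the next input to $Q$ or $Q^T$ has norm $(1+o(1))\sqrt N$. It is asymptotically orthogonal to all earlier vectors on its side, and these are asymptotically orthogonal to each other. Given the past, $Q$ is Haar between the orthogonal complements of the earlier vectors. So the output is $(1+o(1))$ times a fresh standard Gaussian vector, plus a combination of earlier vectors with $o(1)$ coefficients. The conditional law of large numbers and Hölder's inequality complete the induction.

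*Step 3: general $\Theta$.* Gaussian measures are determined by their moments. Thus the empirical measure, symmetrized over the group and restricted to any fixed measurable set of seeds, converges weakly in probability with all moments. By Arzelà–Ascoli, the seeds can be split into finitely many sets on each of which $\Theta(\text{seed},\cdot)$ varies by at most $\epsilon$ on a given ball. Higher moments control the complement of the ball. ∎

If $h\in\mathbb H^D$ is a finite combination of basis vectors, substituting (7) gives a real tensor, its *realization*. Its normalized slices at positive frequencies are exactly those obtained by substituting (7) in $\mathbb Fh$. The extra block and time index contribute $o(N)$ to squared norms, because fourth-moment averages are bounded.

### B. Matched Pairs and Failure

If $\operatorname{Cov}x\preceq U$ and $\operatorname{Cov}x'\preceq V$, then $\mathbb E\,xx'^*=U^{1/2}MV^{1/2}$ for a contraction $M$. Therefore

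$$|\mathbb E\langle x,x'\rangle|\le\Delta(U,V):=\|U^{1/2}V^{1/2}\|_*.\tag{8}$$

Let $\mathbb K=\{h\in\mathbb H^D:h\in K\text{ a.s.}\}$ and $\mathbb B=\{h\in\mathbb H^D:\mathbb Fh\in C\text{ a.s.}\}$. Both sets are closed and convex, and $\mathbb K$ is weakly compact.

**Lemma 2.** *A matched pair exists if and only if $\mathbb K\cap\mathbb B\ne\emptyset$.*

*Proof.* Write any $h$ as $h_1+h_2$, with entries in the closed spans of the $g_n$ and of the $f_n$ respectively. Put $\Sigma_j=\operatorname{Cov}h_j$.

Suppose $h\in\mathbb K\cap\mathbb B$. Let $g$ and $z$ be orthonormal bases for the spans of the entries of $h_1$ and of $\mathbb Fh_2$. Set $y=\mathbb E[h\mid\xi,g]$ and $b=\mathbb E[\mathbb Fh\mid\zeta,z]$. By convexity, $y\in K$ and $b\in C$. Moreover

$$G(y)=\Sigma_1,\quad R(y)\preceq\Sigma_2,\quad G(b)=\Sigma_2,\quad R(b)\preceq\Sigma_1,$$

so the pair is matched.

Conversely, take a matched pair and any $h$. We may use as $g$ any orthonormal family in the closed span of the $g_n$. This space is infinite-dimensional, so by singular value decomposition we can give the linear part of $y$ inner product $\Delta(G(y),\Sigma_1)$ with $h_1$. The remainder of $y$ is orthogonal to every $g_n$. By (4) and (8),

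$$\mathbb E\langle y,h\rangle\ge\Delta(G(y),\Sigma_1)-\Delta(G(b),\Sigma_2).$$

Likewise, choose $z$ so that the linear part of $b$ has inner product $-\Delta(G(b),\Sigma_2)$ with $\mathbb Fh_2$. Then

$$\mathbb E\langle b,\mathbb Fh\rangle\le\Delta(G(y),\Sigma_1)-\Delta(G(b),\Sigma_2).$$

So no $h$ satisfies $\sup_{\mathbb K}\mathbb E\langle\cdot,h\rangle<\inf_{\mathbb B}\mathbb E\langle\cdot,h\rangle$. By the Hahn–Banach theorem, the sets meet. ∎

**Proof of Theorem 1(b).** Take $C=B_\tau$. By Lemma 2, some $h$ strictly separates $\mathbb K$ from $\mathbb B$. Finiteness of the infimum over $\mathbb B$ forces $\mathbb Fh\in S$ almost surely. Testing with $\Pi_K(sh)$ and $\tau\Pi_B(-s\mathbb Fh)$ as $s\to\infty$ gives

$$\mathbb E\sigma_K(h)+\tau\,\mathbb E\sigma_B(-\mathbb Fh)<0.\tag{9}$$

Approximate $h$ within $\epsilon$ by a finite combination and take its realization. Project each positive Fourier slice onto $S_\omega$, extend by conjugation, and set the real slices to zero. By Lemma 1, this changes the tensor by $O(\epsilon\sqrt N)$ w.h.p. The resulting direction is feasible. Since $\sigma_K$ and $\sigma_B$ are uniformly Lipschitz, the two sums in (3), divided by $N$, are within $O(\epsilon)$ of the two expectations in (9). Thus $\mathsf D<0$ for small $\epsilon$. ∎

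**Proof of Theorem 1(c).** The equivariant selections of $B$ form a weakly compact convex set not containing $0$, so they generate a closed cone. Hence the union of the sets $\mathbb B$ over $\tau\ge0$ is a closed convex cone. By Lemma 2 it misses $\mathbb K$. Separation gives $h$ with $\mathbb Fh\in S$, $\mathbb E\sigma_K(h)<0$ and $\mathbb E\sigma_B(-\mathbb Fh)\le0$.

Since $\sigma_B(-L)=-\|A^\dagger L\|_*<0$, adding a small multiple of $\mathbb F^{-1}(L/|L|)$ makes both expectations negative. The preceding construction then makes both sums in (3) negative. ∎

### C. From Approximate to Exact Certificates

Lemma 1 cannot detect directions concentrated on $o(N)$ coordinates. This section controls all directions.

Fix a bounded model. Let $j$ range over times and positive frequencies, and let $\sigma_j$ be the support function of the set at $j$. For a family $x=(x_j)$, put $\|x\|_1=\sum|x_j|$ and $\Phi(x)=\sum\sigma_j(x_j)$. Define

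$$J\mathcal H=\big((H_t)_t,(-2\hat H_\omega)_\omega\big),\qquad\mathcal V=\operatorname{range}J,\qquad\mathcal U=\{x\in\mathcal V:\|x\|_1\le1\}.$$

We use the following consequence of [19, Thm. 6.7]. Let $Z=\sup_x\sum_jX_j(x)$, where the random functions $X_j$ are independent, $|X_j(x)|\le c_j(x)$ for deterministic $c_j(x)$, and $\sum_jc_j(x)^2\le v$ for all $x$. Then

$$\mathbb P(Z>\mathbb EZ+t)\le e^{-t^2/(8v)}.\tag{10}$$

Let $\operatorname{clip}_u$ project each $x_j$ onto the ball of radius $u$, and define the *layer* $\ell_u=\operatorname{clip}_{2u}-\operatorname{clip}_u$. On each coordinate, $\ell_u$ is 2-Lipschitz, is bounded by $u$, and vanishes when $|x_j|\le u$.

**Lemma 3.** *Let $\Lambda=Nu\ge2$. There is a set $\mathcal N_u$ with $\log|\mathcal N_u|\le CN\Lambda^{-3/2}\log\Lambda$ such that every $\ell_u(x)$, $x\in\mathcal U$, is within $C\Lambda^{-1/4}$ of $\mathcal N_u$ in $\|\cdot\|_1$. Every $w\in\mathcal N_u$ has $\|w\|_2^2\le Cu$.*

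*Proof.* Express each half of $x$ as the Fourier transform of the other, noting that the real frequencies have size $O(N^{-1/2})$. This places $\mathcal U$ in the convex hull of $O(N)$ fixed vectors with entries $O(N^{-1/2})$. In particular the layers vanish unless $\Lambda\le C\sqrt N$, which we now assume.

Let $x'$ be the average of $m=\lceil N\Lambda^{-3/2}\rceil$ independent draws from these vectors with mean $x$. Then

$$\mathbb E|x'_j-x_j|^6\le C(Nm)^{-3}\le Cu^6\Lambda^{-3/2}.$$

At most $2/u$ indices have $|x_j|>u/2$. They contribute $O(\Lambda^{-1/4})$ to $\mathbb E\|\ell_u(x')-\ell_u(x)\|_1$. Each other index contributes at most $u\,\mathbb P(|x'_j-x_j|>u/2)\le Cu\Lambda^{-3/2}$, for a total of $O(\Lambda^{-1/2})$.

So some outcome $w=\ell_u(x')$ is close enough, and $\|w\|_2^2\le u\|w\|_1\le Cu$. There are at most $\binom{CN+m}m$ possible averages. ∎

We use Lemma 3 through the following union bound.

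**(U)** Suppose that each $w\in\mathcal N_u$ indexes a random variable whose upper tail about its mean is at most $\exp(-ct^2/\|w\|_2^2)$. Then, for a large constant $\Lambda_0$, w.h.p. none of these variables exceeds its mean by $\Lambda^{-1/5}$, simultaneously for all dyadic $\Lambda\in[\Lambda_0,C\sqrt N]$.

Indeed, each event has probability at most $\exp(-c'N\Lambda^{-7/5})$, and $7/5<3/2$.

**Lemma 4.** *If a bounded model has a matched pair, then $\mathbb E\sup_{\mathcal U}(-\Phi)\to0$.*

*Proof.* Take $h\in\mathbb K\cap\mathbb B$ and realize a finite $\epsilon$-approximation of it. Project the frontal slices onto the sets $K_t$ and the positive Fourier slices onto the sets $C_\omega$. By Lemma 1 and Parseval's identity, the resulting family $d$ satisfies $\|\Pi_{\mathcal V}d\|_2\le C\epsilon\sqrt N$ w.h.p. Since $\epsilon$ is arbitrary, we can choose $d$ in the product of the sets with

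$$\mathbb E\|\Pi_{\mathcal V}d\|_2=o(\sqrt N).\tag{11}$$

*Choosing a level.* Fix a large integer $M$ and put $\eta=4/M$. Consider the levels $u=2^l/N$ with $M\le l<2M$. For $s\ge0$ we have $\sum_u\min(s^2/u,u)\le4s$. Hence each $x\in\mathcal U$ has a level with

$$\sum_j\min(|x_j|^2/u,u)\le\eta.$$

Put $x^{\rm lo}=\operatorname{clip}_ux$ and $x^{\rm hi}=x-x^{\rm lo}$. Then $\|x^{\rm lo}\|_2^2\le\eta u$, and $x^{\rm hi}$ has at most $\eta/u$ nonzero coordinates. Positive homogeneity gives

$$\Phi(x)=\Phi(x^{\rm lo})+\sum_{l\ge0}\Phi(\ell_{2^lu}(x)).$$

*The layers.* By symmetry, $\mathbb E\Phi(w)\ge0$ for every fixed $w$. By Lemma 3, (10) and (U), the last sum is w.h.p. at least $-C2^{-M/5}$, uniformly in $x$.

*The clipped part.* The vector $\Pi_{\mathcal V^\perp}x^{\rm lo}=-\Pi_{\mathcal V^\perp}x^{\rm hi}$ has norm at most $\sqrt{\eta u}$. It lies in one of at most $(2eNu/\eta)^{\eta/u}$ fixed subspaces, each of dimension at most $2D\eta/u$. These vectors therefore have an $(\eta/\sqrt N)$-net of log-cardinality at most $C\eta M/u=4C/u$. For a net point $v$, put

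$$Z_v=\sup\big\{-\Phi(w):\|w\|_2^2\le\eta u,\ \|\Pi_{\mathcal V^\perp}w-v\|_2\le\eta/\sqrt N\big\}.$$

Since $\Phi(w)\ge\langle d,w\rangle$ and $\|d\|_2\le C\sqrt N$,

$$Z_v\le\sqrt{\eta u}\,\|\Pi_{\mathcal V}d\|_2+C\eta-\langle d,v\rangle.$$

Reflecting all the sets preserves their joint law, and the same bound then holds with $-d$. Averaging the two bounds and using (11) gives $\mathbb EZ_v\le C\eta+o(1)$, uniformly in $v$.

By (10), $Z_v$ exceeds its mean by $C'\sqrt\eta$ with probability at most $\exp(-cC'^2/u)$. For large $C'$, this permits a union bound over the net and the $M$ levels.

Thus w.h.p. $\sup_{\mathcal U}(-\Phi)\le CM^{-1/2}$, with $C$ independent of $M$. The supremum is nonnegative and bounded, and $M$ is arbitrary. ∎

**Lemma 5.** *If a bounded model has a strict pair, there is $c>0$ such that w.h.p. $\Phi(x)\ge c\|x\|_1$ for all $x\in\mathcal V$.*

*Proof.* By symmetry, $\mathbb E\sigma_C(v)$ is half the mean width of $C$ in direction $v$, so it is a seminorm. If it vanishes at $v$, then $\langle v,b\rangle$ does not depend on $z$. As $\mathbb E\,bz^T=0$ by equivariance, this gives $v^*G(b)v=0$. Since $G(b)\succ0$, we get $v=0$. The same argument applies to $K$. Hence $\overline\Phi(x):=\mathbb E\Phi(x)\ge c_0\|x\|_1$.

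Generate the seeds in two stages. First draw base seeds, with functional $\Phi^\circ$. Then resample each one independently with probability $q$. The resulting $\Phi$ has the original law, and its mean given the base seeds is $(1-q)\Phi^\circ+q\overline\Phi$. Let $\Phi^\sharp$ be a conditionally independent copy of $\Phi$. Jensen's inequality and symmetrization with random signs $\epsilon_j$ give

$$\mathbb E\sup_{\mathcal U}(q\overline\Phi-\Phi)\le\mathbb E\sup_{\mathcal U}\Big[-(1-q)\Phi^\circ(x)+\sum_j\epsilon_j(\sigma_j^\sharp-\sigma_j)(x_j)\Big].$$

The $j$th difference is $C\chi_j$-Lipschitz, where $\chi_j$ indicates that either copy resampled $j$. These indicators are independent of the base seeds and have mean at most $2q$.

We now use Maurer's contraction inequality [18]. For a 1-Lipschitz $\varphi$, any offset $\Psi$, and a vector $\mathbf e$ of independent signs on the real coordinates, it states that

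$$\mathbb E\sup_x[\Psi(x)+\epsilon\varphi(x_j)]\le\mathbb E\sup_x[\Psi(x)+\sqrt2\langle\mathbf e,x_j\rangle].$$

Applying it to each $j$ bounds our expectation by $\mathbb E\sup_{\mathcal U}(-\Phi')$. Here $\Phi'$ belongs to the bounded model whose sets are the base sets scaled by $1-q$ and translated by $\sqrt2C\chi_j\mathbf e_j$.

Scale and translate the strict pair in the same way. It moves by $O(\sqrt q)$ in $L^2$, so it remains strict for small $q$. Lemma 4 now gives $\mathbb E\sup_{\mathcal U}(q\overline\Phi-\Phi)\to0$. This supremum is nonnegative, so Markov's inequality proves the lemma with $c=qc_0/2$. ∎

**Proof of Theorem 1(a).** Take a matched pair $(y,b)$ at a rate $\rho'>\rho$, with sign pattern $\xi'$. Obtain $\xi$ by erasing each nonzero entry of $\xi'$ independently with probability $1-\rho/\rho'$. Then $K(\xi')\subset K(\xi)$, so $y_1=\mathbb E[y\mid\xi,g]\in K(\xi)$. Also

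$$G(y_1)=G(y),\qquad R(y_1)=R(y)-\operatorname{Cov}(y-y_1).$$

Given $\xi=0$ and $g$, the pattern $\xi'$ equals each vertex of the cube with the same positive probability, and in that case $y=\xi'$. Therefore $\operatorname{Cov}(y-y_1)\succ0$, and $\|y_1\|_\infty\le1-c$ on $\{\xi=0\}$.

With a fresh Gaussian vector $g'$, put $y_2=y_1+\epsilon\mathbf 1_{\{\xi=0\}}\operatorname{sgn}(g')$. For small $\epsilon$ we have $y_2\in K$, $R(y_2)\prec G(b)$ and $G(y_2)\succ G(y)\succeq R(b)$. So $(y_2,b)$ is strict.

Intersect $B_\tau$ with a large ball, and replace $b$ by $\tau b^\circ$ whenever it lies outside the ball. The pair remains strict, and the model is now bounded. For feasible $\mathcal H$, the real frequencies contribute at least $-CN^{-1/2}\|J\mathcal H\|_1$ to (3). The other terms sum to at least $\Phi(J\mathcal H)$. By Lemma 5, w.h.p.

$$\mathsf D(\mathcal H)\ge c\|J\mathcal H\|_1\quad\text{for all feasible }\mathcal H.\tag{12}$$

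∎

The last paragraph shows that any strict pair implies (12), and hence success.

### D. Proofs of Theorems 2–4

**Proof of Theorem 2.** Suppose that a real $H\ne0$ lies in $T$ almost surely, and that a matched pair exists for some $\tau\ge0$. By (2), $H^*b$ does not depend on $z$. Thus $H^*G(b)H=0$, and (4) gives $H^*R(y)H=0$. So $H^*y$ is a bounded centered Gaussian, which must be zero. But it equals $\|H\|_1$ with positive probability. This contradiction lets us apply Theorem 1(c).

Suppose there is no such $H$. By (2),

$$b_1=b^\circ+\frac{\Pi_{T^\perp}z}{\|A\|\,|z|}\in B_1.$$

The matrix $\mathbb E\,b_1z^*$ is a positive multiple of the real matrix $\mathbb E[\Pi_{T^\perp}/\|A\|]$, which is positive definite. So $(g,\epsilon b_1)$ satisfies (4) strictly for small $\epsilon$. If $s\to0$ and $\rho/s^2\to0$, then $\Pi_K(sg)/s\to g$ in $L^2$. Hence $(\Pi_K(sg),s\epsilon b_1)$ is a strict pair for some $s,\rho>0$, with $\tau=s\epsilon$. ∎

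For Theorems 3 and 4 we use the identity [9, App. C]

$$\frac{d}{ds}\operatorname{dist}^2(x,sC)=-2\sigma_C(x-\Pi_{sC}x)\tag{13}$$

for compact convex $C$, read as a right derivative at $s=0$.

Write $\psi=\psi(\rho)$, let $s>0$ attain (5), and put $\nu=g-\Pi_{sK}g$. The entries of $\nu$ are independent and centered. By (13), each contributes zero to $\mathbb E\sigma_K(\nu)$. Since $\langle\nu,g-\nu\rangle=s\sigma_K(\nu)$ entry by entry, we get $\mathbb E\,\nu g^*=\operatorname{Cov}\nu=\psi I$. With $q=(1-\psi)/s^2$, the function $y_0=(g-\nu)/s\in K$ therefore satisfies

$$G(y_0)=q(1-\psi)I,\qquad R(y_0)=q\psi I.\tag{14}$$

Let $\mathcal I$ be a set of entries and let $z$ be standard on $\mathcal I$. A *$\vartheta$-test*, for $\vartheta>0$, is an equivariant $\nu'(\zeta,z)\in S$, supported on $\mathcal I$, such that

$$\mathbb E\sigma_B(\nu')\le0,\qquad\mathbb E\,\nu'z^*=\operatorname{Cov}\nu'=\vartheta I\ \text{ on }\mathcal I.$$

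If $\vartheta<1$, the function $b=\sqrt{q/(1-\vartheta)}\,(z-\nu')$ has, on $\mathcal I$,

$$G(b)=q(1-\vartheta)I,\qquad R(b)=q\vartheta I.\tag{15}$$

When $\psi+\vartheta<1$, the matrices (14) and (15) satisfy (4) strictly.

**Lemma 6.** *If a $\vartheta$-test exists and there is a matched pair for some $\tau\ge0$, then $\psi+\vartheta\le1$.*

*Proof.* Restrict everything to $\mathcal I$. Let $\alpha$ and $\beta$ be the traces of the square roots of the restrictions of $G(y)$ and $G(b)$. Since $y$ is bounded and nonzero, $R(y)\ne0$, so $\beta>0$.

Write the linear part of $y$ as $G(y)^{1/2}\tilde g$ with $\tilde g$ standard, and evaluate $\nu$ at $\tilde g$. The remainder of $y$ is uncorrelated with $\tilde g$, and $\operatorname{Cov}(\nu-\psi\tilde g)=\psi(1-\psi)I$. By (4) and (8),

$$0\ge\mathbb E\langle y,\nu\rangle\ge\psi\alpha-\sqrt{\psi(1-\psi)}\,\beta.$$

The same argument for $b$ and $\nu'$ gives $0\ge\vartheta\beta-\sqrt{\vartheta(1-\vartheta)}\,\alpha$. Together these imply $\psi\vartheta\le(1-\psi)(1-\vartheta)$, which is the claim. ∎

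**Proof of Theorem 3.** Since $r=\sum r_i$, the matrix $P_V$ is block-diagonal. Hence $T=\bigoplus T_i$, with $T_i$ supported on cluster $i$. Unitary invariance gives $\mathbb E\Pi_{T_i}=\theta_iI$ on that cluster, where

$$\theta_i=\frac r{n_1}+\frac{(p-r)r_i}{n_1m_i}.$$

By (2), $\sigma_B$ is linear on $T$, so $\Pi_{T_i}z$ is a $\theta_i$-test. Lemma 6 and Theorem 1(c) give the failure statement.

Now let $\psi+\max_i\theta_i<1$. Combine the functions in (15) over the clusters, using independent Gaussians. This gives $b\in T^\perp$ such that $(y_0,b)$ satisfies (4) strictly. For the stated dictionary, $b^\circ$ is the polar factor of $L$, whatever $\varepsilon$ is. The function $\tau b^\circ+b\mathbf 1_{\{|b|\le M\}}$ still satisfies the strict inequalities for small $\tau$ and large $M$. By (2), it lies in $B_\tau$ once $\varepsilon\le\tau/M$. ∎

**Proof of Theorem 4.** Decompose $z$ along $T$, $S\cap T^\perp$ and $S^\perp$. By (2), $\delta=\min_{t\ge0}\mathbb E\operatorname{dist}^2(z,B_t)/D$. At a minimizer $t$, put $\nu'=z-\Pi_{B_t}z\in S$.

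Applying (13) within $S$ gives $\mathbb E\sigma_B(\nu')\le0$ and $t\,\mathbb E\sigma_B(\nu')=0$. Therefore $\mathbb E\langle\nu',z\rangle=\mathbb E|\nu'|^2=\delta D$. Invariance under row and column signs makes $\mathbb E\,\nu'z^*$ and $\operatorname{Cov}\nu'$ diagonal. Invariance under permutations of rows, of samples within a cluster, and of clusters makes them scalar. So $\nu'$ is a $\delta$-test on all entries, and Lemma 6 and Theorem 1(c) give the failure statement.

If $\psi+\delta<1$, the function in (15) lies in $B_\tau$ with $\tau=t\sqrt{q/(1-\delta)}$ and forms a strict pair with $y_0$. If $t=0$, add $\tau b^\circ$ for a small $\tau>0$. ∎

### E. Proof of Theorem 5

Take $\varepsilon,\tau$ from Theorem 3 with $P=I$. The ideal dictionary $P_U+\varepsilon(I-P_U)$ satisfies (12), with a constant $c$ that does not depend on the amplitudes. We compare (3) for this dictionary and for (6). The real frequencies contribute $O(N^{-1/2})\|J\mathcal H\|_1$ in both cases.

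The directional derivative $\sigma_B(v)$ is jointly continuous in $(L,A,v)$ when $L$ has fixed rank and $A$ is invertible. It is thus uniformly continuous when $|v|=1$ and the singular values lie in the given compact intervals. Also $P'_\omega\to P_U$ uniformly as $\hat E_\omega\to0$.

So there is $\eta>0$ such that the frequencies with $|\hat E_\omega|\le\eta$ change (3) by at most $(c/4)\|J\mathcal H\|_1$. Call the other positive frequencies *bad*. Each changes (3) by at most $C|\hat H_\omega|$. It therefore suffices to make

$$\sup_{x\in\mathcal U}\sum_{\omega\text{ bad}}|x_\omega|\tag{16}$$

smaller than any prescribed constant, w.h.p.

By Parseval's identity there are at most $DNa^2/\eta^2$ bad frequencies. So the part of $x$ clipped at $\Lambda_0/N$ contributes at most $D\Lambda_0a^2/\eta^2$.

Replace each higher layer by its approximant $w$ from Lemma 3, at a total cost of $C\Lambda_0^{-1/4}$. We have

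$$\sum_{\omega\text{ bad}}|w_\omega|\le\frac a\eta\sum_\omega\frac{|\hat E_\omega|}a|w_\omega|.$$

The last sum has mean at most $\sqrt D\|w\|_1$. It is a supremum of linear forms in the independent bounded entries of $\mathcal E_0/a$, with coefficient norm at most $\|w\|_2$. By (10) and (U), it is w.h.p. at most $\sqrt D\|w\|_1+\Lambda^{-1/5}$ for every approximant at every level.

For each $x$, the norms $\|w\|_1$ sum over the layers to at most a constant. Hence (16) is w.h.p. at most

$$D\Lambda_0a^2/\eta^2+C\Lambda_0^{-1/4}+Ca/\eta.$$

Choose $\Lambda_0$ large and then $a$ small. ∎

## References

[1] P. Zhou, C. Lu, J. Feng, Z. Lin, and S. Yan, "Tensor low-rank representation for data recovery and clustering," *IEEE TPAMI*, vol. 43, no. 5, 2021.

[2] C. Lu, J. Feng, Y. Chen, W. Liu, Z. Lin, and S. Yan, "Tensor robust principal component analysis: Exact recovery of corrupted low-rank tensors via convex optimization," *CVPR*, 2016.

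[3] E. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?," *J. ACM*, vol. 58, no. 3, 2011.

[4] G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, "Robust recovery of subspace structures by low-rank representation," *IEEE TPAMI*, vol. 35, no. 1, 2013.

[5] G. Liu and P. Li, "Recovery of coherent data via low-rank dictionary pursuit," arXiv:1404.4032.

[6] T. Wu, "Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent," arXiv:2501.01696.

[7] D. Donoho and J. Tanner, "Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing," arXiv:0906.2530.

[8] M. McCoy and J. Tropp, "Sharp recovery bounds for convex demixing, with applications," arXiv:1205.1580.

[9] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp, "Living on the edge: Phase transitions in convex programs with random data," arXiv:1303.6672.

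[10] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[11] T. Wang, X. Zhong, and Z. Fan, "Universality of approximate message passing algorithms and tensor networks," arXiv:2206.13037.

[12] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

[13] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[14] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," preprint, 2024.

[15] S. Rangan, P. Schniter, and A. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[16] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

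[17] J. Ding, R. Eldan, and A. Zhai, "On multiple peaks and moderate deviations for the supremum of a Gaussian field," *Ann. Probab.*, vol. 43, 2015.

[18] A. Maurer, "A vector-contraction inequality for Rademacher complexities," *ALT*, 2016.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
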